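# Optimal stability of the mergegram

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mergegram records the birth and death scales of all single-linkage clusters of a point cloud. Elkin and Kurlin bounded the bottleneck distance between mergegrams by the Hausdorff distance between clouds. We prove the same bound for a new *strict distance*, which can be larger by a factor linear in the number of points and is computable in almost linear time. This improvement is optimal up to a constant: any distance between mergegrams that obeys the bound, even only for planar clouds, is at most 9 times the strict distance. The largest such distance is exactly the length metric of the strict distance. We also prove a local converse and a $p$-Wasserstein version with a sharp constant.

## 1 Introduction: motivation and summary of the results

The mergegram $\mathrm{MG}(A)$ of a finite cloud $A$ has a dot $(b,d)$ for every single-linkage cluster that forms at the scale $b$ and is absorbed at the scale $d$. The main theorem of Elkin and Kurlin [10, Theorem 7.4] states that

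$$\mathrm{BD}(\mathrm{MG}(A),\mathrm{MG}(B))\le \mathrm{HD}(A,B), \tag{1}$$

where BD is the bottleneck distance and HD is the Hausdorff distance. The bottleneck distance was designed for arbitrary persistence diagrams and ignores the fact that the dots of a mergegram assemble into a tree. We determine how much the left side of (1) can be enlarged while still depending only on the two mergegrams.

**Example 1.1.** Take $A=\{0,8,16,34,44,62,74\}$ and $B=\{0,8,26,36,54,66,78\}$ in $\mathbb R$, and grow balls of radius $s$ around all points. In each cloud, three groups form at the scales $4,5,6$ and unite at the scale $9$. The table gives the multiplicities of dots.

| | $(0,4)$ | $(0,5)$ | $(0,6)$ | each of $(4,9),(5,9),(6,9),(9,\infty)$ | added dots |
|---|---|---|---|---|---|
| $A$ | 3 | 2 | 2 | 1 | $(4,4),(9,9)$ |
| $B$ | 2 | 2 | 3 | 1 | $(6,6),(9,9)$ |

The group of three points forms at the scale 4 in $A$ and at the scale 6 in $B$. Yet the bottleneck distance is only 1, because of the relay $(0,4)\to(0,5)\to(0,6)$.

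A merger of three clusters can be viewed as two binary mergers, with an intermediate cluster of zero lifetime. The last column lists the resulting diagonal dots, which can be recovered from the mergegram by counting. If we must match these dots too, and the origin is the only source of spare dots, then $(4,4)$ has to travel to $(6,6)$. The resulting strict distance is 2. ∎

Let SD be the strict distance, LD its length metric, and GH the Gromov–Hausdorff distance. The contributions are as follows.

- Theorems 4.2 and 5.3 strengthen (1) to $\mathrm{BD}\le\mathrm{SD}\le\mathrm{LD}\le\mathrm{GH}\le\mathrm{HD}$.
- Theorem 4.2 and Example 4.3 show that the largest ratio $\mathrm{SD}/\mathrm{BD}$ for clouds of at most $n$ points has order exactly $n$.
- Theorem 6.5, the main result, proves that every pseudometric $D$ that can replace BD in (1) for planar clouds satisfies $D\le\mathrm{LD}\le 9\,\mathrm{SD}$.
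- Theorem 7.1 shows that near a generic mergegram SD equals the Gromov–Hausdorff distance between dendrograms. For BD, even continuity of reconstruction fails.
- Theorem 8.2 extends stability in normed spaces to all $p$-norms, with a sharp constant that is independent of the cloud sizes.
- Theorem 9.1 computes SD from two mergegrams in time $O(n^{1+\varepsilon})$.

## 2 Related work on mergegrams and optimal stable distances

The sequel [11] to [10] gives a detailed argument for (1) and reconstructs a dendrogram in general position from its mergegram. Dłotko, Senge and Stefanou [8, Proposition 3.21] extended mergegrams to filtrations and bounded BD by the tripod distance. For single linkage, their result replaces HD by GH in (1). This is the strongest earlier form of (1) known to us, and its left side is still BD.

Bars of zero length appear in the verbose barcodes of Usher and Zhang [20]. Mémoli and Zhou [15] used them to strengthen the stability of Vietoris–Rips persistence. In degree 0, their distance matches a bar only to another bar or to the origin [15, Proposition 1.4]. Definition 4.1 borrows this matching rule. For mergegrams the rule alone is insufficient, see Example 4.3.

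Largest stable distances are often called universal. They are known for persistence modules [13], Reeb graphs [1] and merge trees [4]. Length metrics induced by the bottleneck distance were studied on Reeb graphs [6] and on merge trees [2, 16]. These results do not cover the space of mergegrams, where different trees can represent the same point.

Our stability proofs use linear interpolation, as in the vineyard argument [7], its Wasserstein version [18], and the geodesics of merge trees in [12]. The main new steps are Lemmas 6.2 and 6.3. The two staggered grids in Lemma 6.2 are analogous to the factorization of a banded permutation into two block-diagonal ones, see [19].

## 3 The full mergegram and its binary trees

This section adds diagonal dots to a mergegram and characterizes the resulting multisets. A *cloud* is a non-empty finite subset of a metric space.

**Definition 3.1** (clusters and the mergegram). A *weight* $w$ on a non-empty finite set $V$ assigns a non-negative number to each unordered pair of distinct elements. The *clusters* at a scale $s\ge0$ are the components of the graph on $V$ whose edges are the pairs of weight at most $s$. Each cluster exists for an interval of scales $[b,d)$ and contributes the dot $(b,d)$ to the multiset $\mathrm{MG}(w)$. We call $b$ its *birth* and $d$ its *death*. For a cloud $A$, the mergegram $\mathrm{MG}(A)$ is defined by $w=\frac12\mathrm{dist}$. ∎

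The factor $\frac12$ makes the scale a radius, as in the examples of [10]. It is needed for the constant 1 in (1). Repeating a point of a cloud does not change the mergegram.

Write $\#b(s)$ and $\#d(s)$ for the numbers of births and deaths equal to $s$. A cluster born at $s>0$ is a union of $k\ge2$ clusters that die at $s$. This merger contributes $k-2\ge0$ to $\#d(s)-2\#b(s)$. A similar count recovers 0D persistence in [10, Theorem 5.3].

**Definition 3.2** (full mergegram FM). The *full mergegram* FM is obtained from MG by adding $\#d(s)-2\#b(s)$ copies of $(s,s)$ for every $0<s<\infty$, and countably infinitely many copies of the origin $(0,0)$. ∎

Thus MG and FM determine each other, and any distance between full mergegrams is a distance between mergegrams.

**Definition 3.3** (scaled tree). A *scaled tree* $(T,h)$ is a finite rooted tree whose inner nodes have two children each, with a height function $h$ that vanishes on leaves and weakly increases towards the root. The multiset $\mathrm{Dots}(T,h)$ has the dot $(h(v),h(\text{parent of }v))$ for every node $v$, with death $\infty$ for the root, and countably infinitely many origins. ∎

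A scaled tree defines a weight $u$ on its leaves, namely the height of the lowest common ancestor. Contracting the edges whose ends have equal heights gives the dendrogram of $u$. A merger of $k$ clusters at $s>0$ comes from $k-1$ nodes of height $s$ joined by $k-2$ edges. Hence $\mathrm{Dots}(T,h)=\mathrm{FM}(u)$. We use two standard constructions.

*From a weight to a tree.* Call a total order of pairs *compatible* with $w$ if $w$ weakly increases along it. Kruskal's algorithm scans the pairs in this order. Whenever a pair $e$ joins two current components, create a parent of their two roots with the label $e$ and height $w(e)$. The resulting tree has the same clusters as $w$ at every scale, so its dots form $\mathrm{FM}(w)$. The tree and its labels depend only on the order.

*From a tree to a cloud.* Draw $T$ in the plane and number its leaves $1,\dots,n$ from left to right. Put $s_i=u(i,i+1)$, so that $u(i,j)=\max\{s_i,\dots,s_{j-1}\}$ for $i<j$. Let $\Lambda(s)\subset\mathbb R$ be the cloud that starts at 0 and has the successive gaps $2s_1,\dots,2s_{n-1}$, with coinciding points identified. Then $\mathrm{Dots}(T,h)=\mathrm{FM}(\Lambda(s))$.

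So clouds, weights and scaled trees give the same class of full mergegrams.

**Lemma 3.4** (recognition of full mergegrams). Let $M$ consist of countably infinitely many origins and finitely many other dots $(b,d)$ with $0\le b\le d\le\infty$ and $b<\infty$. Then $M$ is a full mergegram if and only if the following conditions hold.

(3.4a) Exactly one dot has an infinite death.

(3.4b) $\#d(s)=2\#b(s)$ for all $0<s<\infty$.

(3.4c) If $s>0$ is a birth, then $M$ has a dot $(s,d)$ with $d>s$.

*Proof.* In a scaled tree, only the root has an infinite death. Every node of height $s>0$ gives one birth and two deaths equal to $s$. A node of height $s$ nearest to the root gives the dot in (3.4c).

Conversely, take the dots other than the origin as nodes, with their births as heights. For a birth $s>0$, list the dots born at $s$ as $e_1,\dots,e_k$, with the diagonal ones first. By (3.4c), $e_k$ is not diagonal. Make every diagonal $e_i$ a child of $e_{i+1}$. By (3.4b), the other dots with death $s$ can be distributed so that each $e_i$ has exactly two children.

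Now every node with a finite death has a parent whose height equals that death. Passing to a parent increases the height, or keeps the height and increases the index, so there are no cycles. By (3.4a) we get a single tree. Its leaves are the nodes born at 0, and its dots form $M$. ∎

**Definition 3.5** (adjacency and rescaling). Two full mergegrams are *$\varepsilon$-adjacent* if they equal $\mathrm{Dots}(T,h)$ and $\mathrm{Dots}(T,h')$ for one tree $T$ with $\max|h-h'|\le\varepsilon$. A *rescaling* is a weakly increasing map $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$, extended by $\varphi(\infty)=\infty$. The multiset $\varphi M$ is obtained by applying $\varphi$ to both coordinates of all dots of $M$. ∎

Since $\varphi\,\mathrm{Dots}(T,h)=\mathrm{Dots}(T,\varphi\circ h)$, rescalings preserve the class of full mergegrams. If two rescalings satisfy $|\varphi-\psi|\le\varepsilon$ on all finite coordinates of $M$, then $\varphi M$ and $\psi M$ are $\varepsilon$-adjacent.

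## 4 The strict distance is stronger than the bottleneck distance

Dots are compared in the $L_\infty$ norm, with $|\infty-\infty|=0$. Recall that BD is the least $\delta$ for which some partial matching moves dots by at most $\delta$ and leaves unmatched only dots within $\delta$ of the diagonal.

**Definition 4.1** (strict distance SD). For full mergegrams $M,N$, put
$$\mathrm{SD}(M,N)=\min_g\ \max_{z\in M}\|z-g(z)\|_\infty,$$
where $g$ runs over all bijections $M\to N$. For clouds, we abbreviate $\mathrm{SD}(A,B)=\mathrm{SD}(\mathrm{FM}(A),\mathrm{FM}(B))$. ∎

The minimum exists because only finitely many distances occur, and it is finite by (3.4a). Composing bijections shows that SD is a metric. Any $\varepsilon$-adjacent $M,N$ have $\mathrm{SD}(M,N)\le\varepsilon$.

The 0D persistence diagram $\mathrm{PD}(A)$ consists of $(0,\infty)$ and $k-1$ dots $(0,s)$ for every merger of $k$ clusters at a scale $s>0$.

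**Theorem 4.2** (comparison of distances). For clouds $A,B$ of at most $n$ points, let $\beta=\mathrm{BD}(\mathrm{MG}(A),\mathrm{MG}(B))$. Then
$$\max\{\beta,\ \mathrm{BD}(\mathrm{PD}(A),\mathrm{PD}(B))\}\le \mathrm{SD}(A,B)\le4(n-1)\beta.$$

*Proof.* Let $M=\mathrm{FM}(A)$ and $N=\mathrm{FM}(B)$. Deleting all diagonal dots from an optimal bijection $M\to N$ leaves a partial matching of mergegrams of cost at most SD. The finite deaths of PD are exactly the positive births of FM, with multiplicities. The same bijection matches these births to each other or to 0. This proves the first inequality.

The finite coordinates of $M$ and $N$, including 0, form a set of at most $2n-1$ numbers. Split this set into maximal runs whose successive differences are at most $2\beta$. Each run has diameter at most $4(n-1)\beta$. Let $\varphi$ be a rescaling that sends each run to its minimum.

Consider a dot that has an infinite death or has its coordinates in different runs. It is farther than $\beta$ from the diagonal, so an optimal bottleneck matching gives it a partner. The finite coordinates of that partner lie in the same respective runs. Hence $\varphi M$ and $\varphi N$ have the same off-diagonal dots. Both are full mergegrams, so $\varphi M=\varphi N$. A bijection that pairs dots with equal images under $\varphi$ moves every coordinate within its run. ∎

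**Example 4.3** (a linear gap). Let $k\ge2$. Place $k$ groups of points in $\mathbb R$, with gaps $6k$ between neighbouring groups and with the spacing $2(k+i)$ inside group $i$. In $A$, group 1 has three points. In $B$, group $k$ has three points. All other groups have two points, so $n=2k+1$.

The mergegrams differ only by an extra dot $(0,k+1)$ for $A$ and an extra dot $(0,2k)$ for $B$. The relay
$$(0,k+1)\to(0,k+2)\to\dots\to(0,2k)$$
gives $\mathrm{BD}\le1$, both for the mergegrams and for the 0D persistence diagrams. However, $\mathrm{FM}(A)$ contains $(k+1,k+1)$, while every dot of $\mathrm{FM}(B)$ has birth 0 or death at least $2k$. Therefore $\mathrm{SD}(A,B)\ge k-1=(n-3)/2$. ∎

The relay never uses the diagonal. So forbidding matches to the diagonal gains nothing in this example unless the dots of Definition 3.2 are added.

## 5 Stability of the mergegram in the strict distance

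**Definition 5.1** (distances HD, GH and LD). A *correspondence* is a subset $R\subset A\times B$ that projects onto both clouds. Minimizing over correspondences, put
$$\mathrm{HD}(A,B)=\min_R\max_{(a,b)\in R}\mathrm{dist}(a,b),$$
$$\mathrm{GH}(A,B)=\tfrac12\min_R\max_{(a,b),(a',b')\in R}|\mathrm{dist}(a,a')-\mathrm{dist}(b,b')|.$$
The first formula requires a common ambient space. The *length distance* $\mathrm{LD}(M,N)$ is the infimum of the lengths of continuous paths from $M$ to $N$ in the space of full mergegrams with the metric SD. ∎

**Lemma 5.2** (interpolation). Let $w_0,w_1$ be weights on one set with $\max|w_0-w_1|=\delta$, and let $w_t=(1-t)w_0+tw_1$. Then the path $t\mapsto\mathrm{FM}(w_t)$, $t\in[0,1]$, is $\delta$-Lipschitz in SD.

*Proof.* The finitely many functions $t\mapsto w_t(e)$ are affine. So $[0,1]$ splits into finitely many closed intervals, on each of which one order is compatible with all $w_t$. For $t,t'$ in such an interval, Kruskal's algorithm gives the same labelled tree, with heights that differ by at most $\delta|t-t'|$. The triangle inequality extends this bound across the intervals. ∎

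**Theorem 5.3** (strict stability). Any clouds $A,B$ satisfy
$$\mathrm{SD}(A,B)\le\mathrm{LD}(\mathrm{FM}(A),\mathrm{FM}(B))\le\mathrm{GH}(A,B).$$
If they lie in one metric space, all three numbers are at most $\mathrm{HD}(A,B)$.

*Proof.* Take a correspondence $R$ that is optimal for GH. On the set $R$, give the pair $\{(a,b),(a',b')\}$ the weights $w_0=\frac12\mathrm{dist}(a,a')$ and $w_1=\frac12\mathrm{dist}(b,b')$. These weights describe $A$ and $B$ with repeated points, so $\mathrm{FM}(w_0)=\mathrm{FM}(A)$ and $\mathrm{FM}(w_1)=\mathrm{FM}(B)$.

Lemma 5.2 gives a path of length at most $\max|w_0-w_1|=\mathrm{GH}(A,B)$. Both $\mathrm{SD}\le\mathrm{LD}$ and $\mathrm{GH}\le\mathrm{HD}$ follow from the triangle inequality. ∎

## 6 The strict distance is optimal up to a constant factor

**Definition 6.1** (stable pseudometric). A pseudometric $D$ on full mergegrams is *stable in* a metric space $X$ if $D(\mathrm{FM}(A),\mathrm{FM}(B))\le\mathrm{HD}(A,B)$ for all clouds $A,B\subset X$. ∎

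A bijection of dots need not respect any tree structure. The next lemma nevertheless converts it into three changes of heights, each on a fixed tree.

**Lemma 6.2** (three moves). If $\mathrm{SD}(M,N)=\delta$, there is a sequence of full mergegrams $M,M',N',N$ in which successive terms are $3\delta$-adjacent.

*Proof.* Assume $\delta>0$, put $L=3\delta$, and fix an optimal bijection. To a matched pair $(b,d)\in M$, $(b',d')\in N$, assign the *birth token* $(b,b')$ and the *death token* $(d,d')$. Exactly one token is $(\infty,\infty)$. Every other token $(x,y)$ is finite and has $|x-y|\le\delta$.

For integers $j\ge0$, consider the following conditions on a token:
$$E_j:\quad y>jL\ \text{ if $j$ is even},\qquad x>jL\ \text{ if $j$ is odd}.$$
Since $\delta\le L$, condition $E_{j+1}$ implies $E_j$. Let the *level* $\ell(x,y)$ be the number of conditions that hold, so $\ell>j$ is equivalent to $E_j$. The level weakly increases in both coordinates, and $\ell(0,0)=0$.

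Let $K$ have the dot $(\ell(b,b'),\ell(d,d'))$ for each matched pair. We check that $K$ is a full mergegram. Condition (3.4a) is clear.

*Condition (3.4b).* Each $E_j$ involves the coordinates of only one of $M,N$. By (3.4b) for that diagram, $E_j$ holds for twice as many finite death tokens as birth tokens. Subtracting these counts for $E_{j-1}$ and $E_j$ gives (3.4b) at any level $j\ge1$.

*Condition (3.4c).* Let some birth token have level $j\ge1$. We treat odd $j$; for even $j$, exchange $x$ with $y$ and $M$ with $N$. Put $q=(j-1)L\ge0$. A token has level $j$ exactly when
$$y>q\quad\text{and}\quad x\le q+3\delta.$$
Suppose that every pair whose birth token has level $j$ also has its death token at level $j$. Let $x^*$ and $y^*$ be the maxima of $x$ and of $y$ over all tokens of level $j$.

Since $y^*>0$, conditions (3.4b,c) for $N$ give a pair with $b'=y^*<d'$. Its death token is not at level $j$, by the choice of $y^*$. So its birth token is not at level $j$ either. As $b'>q$, this forces $b>q+3\delta$, and hence $y^*>q+2\delta$. A token of level $j$ that attains $y^*$ then has $x>q+\delta$, so $x^*>q+\delta$.

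Now (3.4b,c) for $M$ give a pair with $b=x^*<d$. This pair has $b\le q+3\delta$ and $b'\ge x^*-\delta>q$, so its birth token has level $j$. Its death token does not, because $d>x^*$. This contradiction proves (3.4c). By Lemma 3.4, $K$ is a full mergegram.

*The moves.* Define the rescalings
$$\varphi(z)=2L\lfloor z/2\rfloor,\qquad \psi(z)=L\max\{0,\,2\lceil z/2\rceil-1\}.$$
They differ by at most $L$ on integers, so $M'=\varphi K$ and $N'=\psi K$ are $L$-adjacent.

The number $\lfloor\ell/2\rfloor$ counts the odd $j$ with $x>jL$. Hence $\varphi(\ell(x,y))=\rho(x)$, where $\rho$ rounds to the nearest even multiple of $L$. Similarly, $\lceil\ell/2\rceil$ counts the even $j$ with $y>jL$. Hence $\psi(\ell(x,y))=\sigma(y)$, where $\sigma$ fixes 0 and rounds positive numbers to the nearest odd multiple of $L$. In both cases ties are rounded down.

Thus $M'=\rho M$ and $N'=\sigma N$. The rescalings $\rho$ and $\sigma$ differ from the identity by at most $L$, which gives the other two adjacencies. ∎

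Small changes of many gaps in $\Lambda(s)$ can add up to a large Hausdorff distance. The second dimension lets us avoid this accumulation.

**Lemma 6.3** (folding in the plane). If $D$ is stable in $\mathbb R^2$ and $M,N$ are $\varepsilon$-adjacent, then $D(M,N)\le\varepsilon$.

*Proof.* One drawing of the common tree gives $M=\mathrm{FM}(\Lambda(s))$ and $N=\mathrm{FM}(\Lambda(t))$, where $s,t\in[0,\infty)^{n-1}$ and all $|s_i-t_i|\le\varepsilon$. Identify $\mathbb R$ with the horizontal axis. Choose $r>0$ larger than all $2s_i$ and $2t_i$, and put
$$C(s)=[0,nr]\setminus\bigcup_{i=1}^{n-1}(ir-s_i,\ ir+s_i).$$
Any point of $C(s)\setminus C(t)$ is within $\varepsilon$ of some point $ir\pm t_i\in C(t)$. By symmetry, $\mathrm{HD}(C(s),C(t))\le\varepsilon$.

The set $C(s)$ is a union of disjoint segments $I_1,\dots,I_m$ of positive lengths. The gaps between them are the positive numbers among the $2s_i$, in the same order. For $k\ge2$, put $\eta_j=|I_j|/(k^2-1)$ and define two clouds.

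- The *unfolded* cloud $U_k(s)$ has $k^2$ points on each $I_j$, with the spacing $\eta_j$.
- The *folded* cloud $F_k(s)$ has a $k\times k$ square grid with the spacing $\eta_j$ for each $j$. The bottom rows lie on the horizontal axis, starting at the origin. Successive squares have the same gaps as successive segments.

For large $k$, every $\eta_j$ is smaller than every gap. In both clouds, the $k^2$ points of group $j$ then merge simultaneously at the scale $\eta_j/2$. Neighbouring groups are at the prescribed distances, and any other two groups are farther apart than each gap between them. Hence $\mathrm{FM}(U_k(s))=\mathrm{FM}(F_k(s))$, and likewise for $t$. Stability gives
$$D(M,N)\le\mathrm{HD}(\Lambda(s),F_k(s))+\mathrm{HD}(U_k(s),U_k(t))+\mathrm{HD}(F_k(t),\Lambda(t)).$$
Let $k\to\infty$. The squares have sides $|I_j|/(k+1)\to0$, so the outer terms tend to 0. The middle term tends to $\mathrm{HD}(C(s),C(t))\le\varepsilon$. ∎

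Let $\mathrm{gap}(M)$ be the least distance between distinct finite coordinates of $M$, including 0. If 0 is the only finite coordinate, put $\mathrm{gap}(M)=\infty$.

**Lemma 6.4** (one move suffices locally). If $\delta=\mathrm{SD}(M,N)<\frac12\mathrm{gap}(M)$, then $M=\varphi N$ for a rescaling $\varphi$ that moves every finite coordinate of $N$ by at most $\delta$. In particular, $M$ and $N$ are $\delta$-adjacent.

*Proof.* Let $\varphi$ round to the nearest finite coordinate of $M$, with ties rounded down. Then $\varphi$ sends every dot of $N$ to its partner under an optimal bijection. ∎

We also need Cousin's lemma, a form of compactness. If each $\tau\in[0,1]$ is given an open neighbourhood $J_\tau$, then $[0,1]$ splits into finitely many closed intervals, each of which lies in $J_\tau$ for one of its own points $\tau$.

**Theorem 6.5** (optimality). The metric LD is stable in every metric space. Any pseudometric $D$ that is stable in $\mathbb R^2$ satisfies
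$$D\le\mathrm{LD}\le9\,\mathrm{SD}.$$
Moreover, $\mathrm{LD}(M,N)=\mathrm{SD}(M,N)$ whenever $\mathrm{SD}(M,N)<\frac12\mathrm{gap}(M)$.

*Proof.* The stability of LD is Theorem 5.3. Let $D$ be stable in $\mathbb R^2$. Lemmas 6.2 and 6.3 give $D\le9\,\mathrm{SD}$. Lemmas 6.4 and 6.3 give
$$D(M,N)\le\mathrm{SD}(M,N)\quad\text{if }\ \mathrm{SD}(M,N)<\tfrac12\mathrm{gap}(M).\tag{2}$$
Taking $D=\mathrm{LD}$ proves $\mathrm{LD}\le9\,\mathrm{SD}$ and the last claim.

It remains to show $D\le\mathrm{LD}$. Let $\gamma$ be an SD-continuous path on $[0,1]$. By (2), every $\tau$ has a neighbourhood $J_\tau$ such that $D(\gamma(\tau),\gamma(t))\le\mathrm{SD}(\gamma(\tau),\gamma(t))$ for all $t\in J_\tau$. Take a subdivision from Cousin's lemma and add the chosen points $\tau$ to it. Summing over successive points shows that $D(\gamma(0),\gamma(1))$ is at most the SD-length of $\gamma$. ∎

**Corollary 6.6** (all stable features). Let $f$ map mergegrams to a metric space, and let $\lambda>0$. Suppose that $A\mapsto f(\mathrm{MG}(A))$ is $\lambda$-Lipschitz in HD on planar clouds. Then this map is $\lambda$-Lipschitz in GH on all clouds, and $f$ is $9\lambda$-Lipschitz in SD.

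*Proof.* Apply Theorems 6.5 and 5.3 to $D=\mathrm{dist}(f(\cdot),f(\cdot))/\lambda$. ∎

**Example 6.7** (the plane cannot be replaced by the line). Let $\Sigma(M)$ be the sum of all births of $M$. For $A\subset\mathbb R$, the number $\Sigma(\mathrm{FM}(A))$ is half the diameter of $A$. So $D(M,N)=|\Sigma(M)-\Sigma(N)|$ is stable in $\mathbb R$. The clouds $\{0\}$ and $\{0,\frac1n,\dots,1\}$ have $D=\frac12$ and $\mathrm{SD}\le\frac1{2n}$. ∎

**Example 6.8** (the factor 9 cannot be replaced by less than 3). The full mergegrams $M$ of $\Lambda(10,10,30,12)$ and $N$ of $\Lambda(11,11,30,9)$ have $\mathrm{SD}(M,N)=1$. Suppose that a path of length less than 3 joins them, and parametrize it by arc length.

Every diagram on the path is at a distance less than 3 from $M$. So it has exactly three births $x_1\ge x_2\ge x_3$ in $(7,15)$ and exactly one dot $(b,d)$ in $(7,13)^2$. All other births and dots stay more than 4 away from these ranges, so the five numbers are 1-Lipschitz in time. By (3.4b,c), we always have $(b,d)=(x_i,x_j)$ for some $i>j$. The only possibility is $(x_3,x_2)$ at the start and $(x_2,x_1)$ at the end.

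At the first time $t_1$ when $d=x_1$, continuity gives $x_1=x_2$ and $b=x_3$. At the last time $t_2\ge t_1$ when $b=x_3$, continuity gives $x_2=x_3$. Follow $x_1$ until $t_1$, then $x_2$ until $t_2$, then $x_3$. This 1-Lipschitz function goes from 12 to 9 in time less than 3, which is impossible. Hence $\mathrm{LD}(M,N)\ge3$. ∎

## 7 The strict distance locally equals the distance between dendrograms

Let $\widehat A$ be the set $A$ with the ultrametric equal to twice the first scale at which two points share a cluster. It encodes the dendrogram of $A$, and $\mathrm{FM}(\widehat A)=\mathrm{FM}(A)$. Following Carlsson and Mémoli [5], we compare dendrograms by $\mathrm{GH}(\widehat A,\widehat B)$.

A cloud of $n$ points is in *general position* if it has $n-1$ distinct positive merge scales. The next result makes the reconstruction in [11, Theorem 4.6] quantitative.

**Theorem 7.1** (local isometry). Let $A$ be in general position, and let $B$ be a cloud of any size with $\mathrm{SD}(A,B)<\frac12\mathrm{gap}(\mathrm{FM}(A))$. Then $\mathrm{GH}(\widehat A,\widehat B)=\mathrm{SD}(A,B)$.

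*Proof.* Put $\delta=\mathrm{SD}(A,B)$. Theorem 5.3 gives $\delta\le\mathrm{GH}(\widehat A,\widehat B)$.

Let $(T,h)$ be a Kruskal tree of $B$, and take $\varphi$ from Lemma 6.4. Put two leaves at twice the height of their lowest common ancestor in $(T,\varphi\circ h)$, and identify leaves at distance 0. The resulting ultrametric cloud $C$ has $\mathrm{FM}(C)=\mathrm{FM}(A)$. The projection $\widehat B\to C$ changes distances by at most $2\delta$, so $\mathrm{GH}(\widehat B,C)\le\delta$.

In $\mathrm{MG}(A)$, each positive birth occurs once. So the parent of a cluster with a finite death $d$ is the unique cluster born at $d$. The mergegram therefore determines the dendrogram, and $C$ is isometric to $\widehat A$. ∎

**Example 7.2** (reconstruction is discontinuous in BD). Let $A$ be any cloud of $n\ge2$ points, with the last merge scale $r$. Take a complete binary tree of depth $k$ whose levels have heights $0,r/k,\dots,r$. Join its root and the root of a Kruskal tree of $A$ by a new node of height $r$. Let $B_k$ be a cloud realizing this scaled tree.

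Then $\mathrm{MG}(B_k)$ is $\mathrm{MG}(A)$ together with dots of lifetime $r/k$, so $\mathrm{BD}\le r/(2k)\to0$. Fix $m$ with $2^m>n$. For $k\ge m$, the space $\widehat B_k$ has $2^m$ points at pairwise distances at least $2r(1-m/k)$. Any correspondence relates two of them to the same point of $A$. Hence $\mathrm{GH}(\widehat A,\widehat B_k)\ge r(1-m/k)\to r$. ∎

## 8 Sharp stability of the mergegram for all $p$-norms

The distance SD measures the largest displacement of a dot. This section bounds all displacements together.

**Definition 8.1** (distances $\mathrm{SD}_p$ and $\mathrm{HD}_p$). For $1\le p<\infty$, put
$$\mathrm{SD}_p(M,N)=\min_g\Big(\sum_{z\in M}\|z-g(z)\|_p^p\Big)^{1/p},\qquad \mathrm{HD}_p(A,B)=\min_R\Big(\sum_{(a,b)\in R}\mathrm{dist}(a,b)^p\Big)^{1/p},$$
where $g$ runs over bijections and $R$ over correspondences. ∎

The metric $\mathrm{SD}_p$ dominates the usual $p$-Wasserstein distance between mergegrams, by deleting diagonal dots as in Theorem 4.2. The quantity $\mathrm{HD}_1$ is the link distance of [9]. As $p\to\infty$, we recover SD and HD.

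Say that a normed space has the *degree bound* $\kappa\ge2$ if each of its clouds has a minimum spanning tree (MST) with all degrees at most $\kappa$. Every finite-dimensional normed space has such a bound [14, 17].

The space $\ell_\infty^m$ has the degree bound $2^m$. Indeed, suppose that no two points share a coordinate. If $x-z$ and $y-z$ lie in one open orthant, then $\|x-y\|<\max\{\|x-z\|,\|y-z\|\}$, so $x$ and $y$ cannot both be neighbours of $z$ in an MST. The general case follows by perturbing the cloud and passing to a limit.

**Theorem 8.2** (sharp $p$-stability). Let $1\le p<\infty$. Clouds $A,B$ of any sizes in a normed space with the degree bound $\kappa$ satisfy
$$\mathrm{SD}_p(\mathrm{FM}(A),\mathrm{FM}(B))\le c\,\mathrm{HD}_p(A,B),\qquad c=3^{1/p}\,\frac{1+(\kappa-1)^{1/p}}2 .$$
For $\ell_\infty^m$ and $\kappa=2^m$, the constant $c$ is the best possible for every $m\ge1$ and every $p$.

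*Proof.* Take an optimal correspondence $R$. For $v=(a,b)\in R$, put $r_v=\|a-b\|$ and $z_v(t)=(1-t)a+tb$. Define the weights $w_t(v,v')=\frac12\|z_v(t)-z_{v'}(t)\|$ on $R$.

Every $w_t$ has an MST with degrees at most $\kappa$. To see this, take such a tree on the distinct positions $z_v(t)$. Insert each repeated point into an edge at an existing copy, or attach it to that copy if there are no edges. These steps preserve the total weight and the degree bound.

Fix $\tau$. For $t$ near $\tau$, all strict inequalities between values of $w_\tau$ also hold for $w_t$. So every order compatible with $w_t$ is compatible with $w_\tau$. Choose an MST $S$ of $w_t$ with degrees at most $\kappa$. Order the pairs by $w_t$, putting the edges of $S$ first among ties. Kruskal's algorithm selects exactly the edges of $S$ and gives one binary tree for both weights. The height of each inner node occurs as three coordinates of dots. Therefore
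$$\mathrm{SD}_p(\mathrm{FM}(w_\tau),\mathrm{FM}(w_t))\le\frac{3^{1/p}}2\,|t-\tau|\Big(\sum_{vv'\in S}(r_v+r_{v'})^p\Big)^{1/p}.$$

Root $S$ at a leaf. Every vertex then has at most one parent and at most $\kappa-1$ children. By Minkowski's inequality, the last factor is at most $(1+(\kappa-1)^{1/p})\,\mathrm{HD}_p(A,B)$. Summing over a subdivision from Cousin's lemma proves the bound.

*Sharpness.* Let $\kappa=2^m$. Take a rooted tree $S$ of depth $k$ in which every vertex of depth less than $k$ has $\kappa-1$ children. Place a vertex of depth $j$ at its parent plus $10^{-j}\xi$, where $\xi\in\{\pm1\}^m$. The children of a vertex use all sign vectors except the opposite of that vertex's own vector. At the root, omit any one vector.

Let $x,y$ be non-adjacent vertices whose lowest common ancestor has depth $j-1$. The longest edge on the path between them has length $10^{-j}$. If neither is an ancestor of the other, then $\|x-y\|\ge(2-\frac29)10^{-j}$. Otherwise, the top two sign vectors on the path agree in some coordinate, so $\|x-y\|\ge10^{-j}+\frac89\,10^{-j-1}$. Both bounds exceed $10^{-j}$. Hence $S$ is the unique MST, and it remains so under small perturbations.

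Perturb the vertices to get a cloud $A$ in which all pairwise distances are distinct and each is attained in a unique coordinate. Obtain $B$ by shifting every vertex of depth $j$ by
$$(-1)^jr_j\,(1,\dots,1),\qquad r_j=\eta\,(\kappa-1)^{-j/p}.$$
Then $\mathrm{HD}_p(A,B)^p\le(k+1)\eta^p$.

For small $\eta>0$, the merge scale of an edge between depths $j-1$ and $j$ changes by exactly $(r_{j-1}+r_j)/2$. Its new value is the coordinate of $\mathrm{FM}(B)$ nearest to its old value. So any bijection moves each of its three occurrences in $\mathrm{FM}(A)$ by at least this amount, and
$$\mathrm{SD}_p(\mathrm{FM}(A),\mathrm{FM}(B))^p\ge3\sum_{j=1}^k(\kappa-1)^j\Big(\frac{r_{j-1}+r_j}2\Big)^p=k\,c^p\eta^p .$$
Letting $k\to\infty$ proves sharpness. ∎

On the line, the optimal constant is $3^{1/p}$. For fixed $p<\infty$, the optimal constant in $\ell_\infty^m$ is unbounded as $m\to\infty$, so no constant works for all metric spaces.

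## 9 Computation of the strict distance and conclusions

**Theorem 9.1** (almost linear time). Given the mergegrams of two clouds of at most $n$ points, their strict distance can be computed in time $O(n^{1+\varepsilon})$ for any fixed $\varepsilon>0$.

*Proof.* Sorting all coordinates produces the diagonal dots of Definition 3.2 in time $O(n\log n)$. The two infinite dots must be matched to each other. Let $P,Q$ be the multisets of the remaining dots other than the origin. Each has at most $2n-2$ elements.

Add $|Q|$ origins to $P$ and $|P|$ origins to $Q$. These suffice to represent every bijection, apart from pairs of two origins. What remains is a bottleneck perfect matching between $O(n)$ red and blue points in the plane with the $L_\infty$ metric. Cabello, Cheng, Cheong and Knauer [3] solve this problem in time $O(n^{1+\varepsilon})$. ∎

In conclusion, the bottleneck distance can lose a factor of order $n$ against the largest stable distance between mergegrams, while the strict distance loses at most a factor of 9. We have not determined the best constant in $\mathrm{LD}\le C\,\mathrm{SD}$, which lies between 3 and 9. We also do not know whether LD can be computed exactly in polynomial time.
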